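# Yield Uncertainty, Free Entry, and Wholesale Prices: A Short Proof of a Corrected Amelkin–Vohra Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why do identical suppliers with uncertain yield earn nothing in the supply chain formation game of Amelkin and Vohra? We give a short proof of their equilibrium characterization, based on one undercutting deviation. We assume their bounds on prices and linking costs, and explicit lower bounds on the numbers of retailers and suppliers. Retailers may respond to prices with any lottery over free-entry networks that use the cheapest suppliers, which includes the original selection rule wherever that rule is defined. In every pure equilibrium, trade takes place at price zero, and the number and degrees of the active suppliers follow the original formulas up to ties. We also identify all equilibrium price vectors. The theorem as originally printed is false, as we show by example. Its exact conclusion follows from ours under two tie-breaking conventions.

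## 1. Introduction

Vaccine production and chip fabrication routinely deliver less than was planned. Buyers can protect themselves by dealing with several suppliers, but each relationship is costly. Amelkin and Vohra (2019a), henceforth AV, model this as a two-stage game: suppliers with random output post prices, and competing retailers then buy links to them.

AV's main result (Theorem 6, which contains Theorem 5) concerns a large chain with identical suppliers. It says that in any pure equilibrium all prices are zero, and it gives formulas for the number of active suppliers and their degrees. Their finding that too few suppliers are used rests on it. The proof passes through a greedy algorithm, its correctness, and three theorems about fixed prices. It then argues in two cases that all prices coincide, and lowers the common price to zero. These last two steps both use probabilities that vanish as the number of suppliers grows.

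In this paper we replace that chain by one deviation. Suppose the highest price $p$ that is ever accepted is positive. When suppliers are plentiful, a network in which $p$ is accepted leaves one of them out. That supplier can sell with certainty at any price below $p$, so it gains by quoting just under $p$. The argument needs no algorithm, no equalization of prices, no symmetric tie-breaking, and no limit.

The printed theorem cannot be proved as it stands. Our Theorem 1 differs from it in three ways, each justified in Sec. 6.

1. **Size.** We replace "sufficiently large" by explicit bounds in terms of the demand intercept, which we treat as a free parameter. The bound on the number of suppliers is sharp.
2. **Missing equilibria.** At some prices the retailers have no pure Nash equilibrium, so AV's supplier payoffs are undefined. We allow any lottery over free-entry networks that use the cheapest suppliers. This includes AV's lottery wherever it exists.
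3. **Ties.** A supplier that never trades may quote a positive price. A degree may be one below AV's formula when the last retailer is indifferent. Corollary 1 breaks these ties and obtains exactly the printed conclusion.

We do not treat AV's separate extensions to unequal suppliers.

Sec. 2 reviews earlier work and Sec. 3 fixes notation. Secs. 4 and 5 contain the proof, and Sec. 6 the counterexamples.

## 2. Prior Work

Two lines of research are relevant. The first studies *supply uncertainty and buyer-seller networks*. Deo and Corbett (2009) analyze Cournot competition with random yield, Babich et al. (2007) analyze pricing by suppliers who may default, and Kranton and Minehart (2001) study costly links between buyers and sellers. Our model, the formulas we prove, and the device of testing a network with an unlinked retailer all come from AV. Their subsequent paper (Amelkin and Vohra 2019b) treats a different game, with market-clearing prices. We know of no other proof of the theorem considered here.

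The second line studies *entry and price competition*. Our inequalities for retailers are the usual free-entry conditions, as in Mankiw and Whinston (1986). Undercutting goes back to Bertrand (1883). Baye and Morgan (2002) give conditions under which it forces zero profit in winner-take-all markets, and Hoernig (2007) studies general tie-breaking rules. Closest to our pricing stage are Babaioff et al. (2014), who characterize equilibria among single-item sellers facing one buyer with a submodular valuation. Inequalities (5) and (6) below say that the retail tier acts like such a buyer, valuing its $k$-th supplier at $\mu^2(z-k)$. Our contribution is this reduction and a direct argument that allows arbitrary random selection. No result from these papers is used in our proofs.

## 3. Preliminaries

There are $n$ retailers and $m$ suppliers. Supplier $j$ produces a random quantity $S_j$ at no cost and quotes a unit price $w_j$. The $S_j$ are independent, with common mean $\mu>0$ and variance $\sigma^2$.

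Retailer $i$ links to a set $g_i$ of suppliers and pays $c>0$ per link. In the network $g=(g_1,\dots,g_n)$, supplier $j$ has degree $d(j)$. It is *active* if $d(j)>0$ and *vacant* otherwise. An active supplier sells its whole output, in equal shares, to its retailers. They resell at unit price $\Delta-T$, where $T$ is the total output of the active suppliers.

Table 1 lists the remaining notation. The definitions of $v$ and $z$ give

$$v(K)-c=\mu^2(z-K).\tag{1}$$

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $\lfloor x\rfloor$, $\{x\}$ | integer and fractional parts of $x$ |
| $K=K(g)$ | number of active suppliers |
| $\lvert g\rvert$ | number of links |
| $v(K)$ | $\mu(\Delta-\mu K)-\sigma^2$ |
| $z$ | $\Delta/\mu-(\sigma^2+c)/\mu^2$ |
| $K^*$ | $\lfloor z\rfloor$ |

## 4. Network Formation at Given Prices

### 4.1. The Retailers' Game

For an active supplier $j$, independence gives $\mathbb E[S_jT]=K\mu^2+\sigma^2$, so $\mathbb E[S_j(\Delta-T)]=v(K)$. The expected payoff of retailer $i$ is therefore

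$$\sum_{j\in g_i}\left(\frac{v(K)-\mu w_j}{d(j)}-c\right).\tag{2}$$

**Definition 1 (Nash Network).** A network is *Nash* at $w$ if no retailer $i$ can increase (2) by changing $g_i$.

Our first assumption is AV's Assumption 1, rewritten using (1). The second quantifies their Assumption 2.

**Assumption 1 (Prices and Linking Cost).** We have $z\ge1$, and prices are chosen from $[0,\mu(z-1)]$.

**Assumption 2 (Size of the Chain).** We have $m\ge z$ and $n>\Delta^2/(4c)$.

### 4.2. Equilibrium Analysis

**Definition 2 (Free Entry).** A network satisfies *free entry* at $w$ if

$$c\,d(j)\le v(K)-\mu w_j\le c\,(d(j)+1)\quad\text{for every active }j,\tag{3}$$

$$v(K+1)-\mu w_j\le c\quad\text{for every vacant }j.\tag{4}$$

**Lemma 1 (Nash Networks Satisfy Free Entry).** *If $n>\Delta^2/(4c)$, then every Nash network at prices $w\ge0$ satisfies free entry.*

*Proof of Lemma 1:* Deleting a link removes one summand of (2). It lowers no other summand, since $K$ cannot rise and the other degrees are unchanged. So every summand is nonnegative, which is the left inequality in (3). Summing that inequality over active suppliers gives

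$$c|g|\le Kv(K)\le\mu K(\Delta-\mu K)\le\Delta^2/4<cn.$$

Hence some retailer has no links and earns zero. It cannot gain by forming a single link, which gives the right inequality in (3), and (4). ∎

The pricing argument needs only two consequences of free entry. They follow from (1), (3), and (4):

$$K+w_j/\mu\le z\quad\text{for every active }j,\tag{5}$$

$$K+1+w_j/\mu\ge z\quad\text{for every vacant }j.\tag{6}$$

## 5. Price and Network Formation

### 5.1. The Two-Stage Game

Call a network *cheapest-first* if no vacant supplier is strictly cheaper than an active one.

**Definition 3 (Selection Rule).** A *selection rule* assigns to each $w$ a probability distribution over the cheapest-first networks that satisfy free entry at $w$. Networks of positive probability are *selected* at $w$. We write $a_j(w)$ for the probability that $j$ is active.

**Definition 4 (Equilibrium).** Supplier $j$ has expected payoff $\mu\,a_j(w)\,w_j$. An *equilibrium price vector* is a $w$ at which no supplier gains by changing its own price. An *equilibrium* $(w,g)$ consists of such a vector and a network selected at it.

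AV draw uniformly from the set $\xi(w)$ of cheapest-first Nash networks. By Lemma 1, Definition 3 permits this whenever $\xi(w)$ is nonempty.

When $\xi(w)$ is empty, a permitted network still exists. Sort the prices increasingly and take the largest $K\le m$ with $K+w_K/\mu\le z$. Give each $j\le K$ the degree $\lfloor(v(K)-\mu w_j)/c\rfloor$, which lies between $1$ and $\Delta^2/(4c)$. Then (3) holds by construction, and (4) by the maximality of $K$. These are the degrees produced by AV's algorithm. We mention them only to show that selection rules exist.

### 5.2. Central Planner

This benchmark is used only in Corollary 2. Welfare is the sum of all profits and consumer surplus. Payments cancel, leaving $\Delta T-T^2/2-c|g|$. Put $y=z+\sigma^2/(2\mu^2)$. Since $\mathbb E[T]=\mu K$ and $\mathbb E[T^2]=\mu^2K^2+\sigma^2K$, expected welfare equals

$$\frac{\mu^2}{2}\bigl(y^2-(K-y)^2\bigr)-c\,(|g|-K).\tag{7}$$

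A network is therefore optimal exactly when every active supplier has one link and $K$ is an element of $\{0,\dots,m\}$ nearest to $y$. (AV's Theorem 4 rounds $y$ down instead.)

### 5.3. Equilibrium Analysis

**Lemma 2 (Sure Sale).** *Fix a selection rule. Suppose supplier $\ell$ quotes $t$, and at most $r$ suppliers, counting $\ell$, quote $t$ or less. If $r+t/\mu<z$, then $\ell$ is active with probability one.*

*Proof of Lemma 2:* If $\ell$ were vacant in a selected network, all active suppliers would quote at most $t$. Then $K+1\le r$, contradicting (6). ∎

**Theorem 1 (Equilibria of the Two-Stage Game).** *Under Assumptions 1 and 2, the following hold for every selection rule.*

*(i) In every equilibrium, all active suppliers quote zero.*

*(ii) A vector $w$ is an equilibrium price vector if and only if at least $z$ suppliers quote zero. In particular, $w=0$ is one.*

*(iii) In every equilibrium, either $K=K^*$, or $K=K^*-1$ and $v(K^*)=c$. Each active supplier has degree*

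$$d(j)=\left\lfloor\frac{v(K)}{c}\right\rfloor=\left\lfloor1+\frac{\mu^2(z-K)}{c}\right\rfloor,\tag{8}$$

*except that the degree may be one less when $v(K)/c$ is an integer.*

*Proof of Theorem 1:* (i) Let $w$ be an equilibrium price vector, and suppose that some selected network has an active supplier with a positive price. Among all such networks $g$ and suppliers $j$, choose a pair maximizing $p=w_j$, and put $K=K(g)$.

By (5), $K<z\le m$, so some supplier $\ell$ is vacant in $g$. Thus $a=a_\ell(w)<1$. By the maximality of $p$, either $a=0$ or $w_\ell\le p$, so $\ell$ earns at most $\mu ap$.

Let $\ell$ switch to a price $t$ with $ap<t<p$. Any other supplier quoting at most $t$ is strictly cheaper than $j$, so it is one of the $K-1$ active suppliers of $g$ other than $j$. Also $K+t/\mu<K+p/\mu\le z$. By Lemma 2, $\ell$ now sells surely and earns $\mu t>\mu ap$, a contradiction.

(ii) Let $N$ be the number of suppliers quoting zero, and suppose first that $N\ge z$. Whatever one supplier quotes, at least $z-1$ others quote zero. If it were active at a positive price, all of those would be active too, giving $K\ge z$ and contradicting (5). So every supplier earns zero whatever it quotes, and $w$ is an equilibrium price vector.

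Now suppose that $N<z$. Since $m\ge z$, some price is positive, so $z>1$ by Assumption 1. Put $r=\max(N,1)<z$. Let a cheapest supplier switch to a price $t>0$ that lies below all positive prices and satisfies $r+t/\mu<z$. By Lemma 2 it earns $\mu t>0$. Equilibrium payoffs are zero by (i), so $w$ is not an equilibrium price vector.

(iii) By (5), $K\le z$. If all suppliers quoting zero are active, then $K\ge z$ by (ii). Otherwise (6) gives $K\ge z-1$. Hence $K=\lfloor z\rfloor$, unless $z$ is an integer and $K=z-1$. By (1), $z$ is an integer exactly when $v(K^*)=c$. Finally, (i) and (3) give $v(K)/c-1\le d(j)\le v(K)/c$. ∎

Since $z-K$ is $\{z\}$ or $1+\{z\}$, formula (8) contains both of AV's degree formulas. Their proof tacitly resolves two kinds of indifference in favor of trade. Making this explicit gives their exact conclusion.

**Corollary 1 (The Printed Conclusion).** *Assume the hypotheses of Theorem 1.*

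*(a) Suppose indifferent retailers join active suppliers, meaning that the right inequality in (3) is strict in selected networks. Then (8) holds without exception.*

*(b) Suppose suppliers with equal prices are equally likely to be active, and that, between prices giving equal payoff, a supplier prefers the one with larger $a_j$. Then $w=0$ is the unique equilibrium price vector.*

*Proof of Corollary 1:* In (a) we have $v(K)/c-1<d(j)\le v(K)/c$.

In (b), an equilibrium for the refined preferences is also one under Definition 4. If it has $w_j>0$, then $a_j(w)=0$ by (i), and $z>1$. Cutting $w_j$ to zero preserves the condition in (ii). Every network then selected has $K\ge z-1>0$ active suppliers, all quoting zero. Equal treatment gives $a_j>0$, so $j$ prefers the cut. Hence $w=0$. Conversely, a supplier that deviates from $w=0$ is never active, as shown in the proof of (ii). ∎

**Corollary 2 (Size of the Supply Base).** *Under the hypotheses of Theorem 1, every optimal network has at least as many active suppliers as every equilibrium. It has strictly more if $m>K^*$ and $\{z\}+\sigma^2/(2\mu^2)>1/2$.*

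*Proof of Corollary 2:* An equilibrium has $K\le K^*\le\min(y,m)$, and every integer below $K^*$ is farther from $y$ than $K^*$ is. Under the additional conditions, $K^*+1$ is feasible and strictly closer to $y$ than $K^*$. Now apply (7). ∎

## 6. Why the Original Statement Needs Correction

This section is not needed for the proof. It justifies the three changes listed in the Introduction.

**Size.** If $m<z$, Lemma 2 lets any supplier sell surely at any price in $(0,\mu(z-m))$, so no equilibrium contains a zero price. Thus the bound $m\ge z$ is sharp.

AV set $\Delta=mS^{\max}$, where $S^{\max}$ is a supplier's capacity. Our bound then reads $m\mu(S^{\max}-\mu)\le\sigma^2+c$. If $\mu<S^{\max}$ and $m$ grows with the supply distribution and $c$ fixed, this fails, and $K^*$ eventually exceeds $m$. So "sufficiently many suppliers" has to be understood relative to $\Delta$.

The examples below use $\mu=2$ and $\sigma=1$. They hold for all $m\ge3$ and $n\ge5$.

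**Example 1 (Ties).** Let $\Delta=4$ and $c=1$, so that $v(K)=7-4K$, $z=3/2$, and prices lie in $[0,1]$. Given $w$, link $\lfloor3-2\min_jw_j\rfloor$ retailers to one cheapest supplier. This network is Nash. All links lose money when $K\ge2$, and no retailer gains by joining, leaving, or moving a sole link to a supplier that is no cheaper. So $\xi(w)$ is never empty, and AV's game is well defined.

By Theorem 1(ii), $w=(0,0,1,\dots,1)$ is an equilibrium price vector, although it is not zero. At these prices, linking exactly two retailers to supplier 1 is also Nash, because a third would earn zero. Formula (8) gives degree three.

**Example 2 (No Nash Network).** Let $\Delta=6$, $c=2$, and $w=0$, so that $v(K)=11-4K$ and $z=9/4$. By Lemma 1, a Nash network has two active suppliers, each of degree one. If one retailer holds both links, it earns $2$, and dropping one gives it $5$. If two retailers hold one link each, each earns $1$, and moving to the other's supplier gives $7/2-2>1$. So there is no Nash network.

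This contradicts AV's existence result (their Theorem 1). Its proof overlooks that abandoning a supplier can lower $K$ and make the remaining suppliers more attractive. Accordingly, our Theorem 1(ii) does not assert that a Nash network exists at equilibrium prices.

**Example 3 (Zero Payoffs Do Not Repair the Game).** One might instead give all suppliers zero whenever $\xi(w)$ is empty. Trade at a positive price can then survive.

Let $\Delta=7$ and $c=3$, so that $v(K)=13-4K$ and $z=5/2$, and let every price be $1/2$. A link earns $(12-4K)/d-3$. This is $5$ for $(K,d)=(1,1)$, is $1$ for $(1,2)$ and $(2,1)$, and is negative otherwise. Let two retailers have one supplier each, with the two suppliers distinct. Neither can obtain more than its present payoff of $1$, and any link formed by a third retailer loses money. So this network lies in $\xi(w)$.

A supplier that raises its price is never active, because $K\le2$ and at least two suppliers are cheaper. Suppose it cuts its price to $t<1/2$. By Lemma 1, any network in $\xi$ then has two active suppliers of degree one, and one of them is the deviator. Consider the retailer linked to the other one.

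- If it holds both links, dropping the dearer one raises its payoff from $3-2t$ to $6-2t$.
- Otherwise, moving to the deviator raises its payoff from $1$ to $3/2-t$.

So $\xi$ is empty after every price cut. Under the zero-payoff convention, the uniform price $1/2$ would be an equilibrium. Some condition on how retailers behave when $\xi(w)$ is empty is therefore necessary, and Theorem 1 shows that free entry with the cheapest suppliers first is enough.

## 7. Conclusion

For identical suppliers under Assumptions 1 and 2, the corrected Amelkin–Vohra characterization rests on two facts. An unlinked retailer enforces free entry, and a supplier that is sometimes left out can undercut the highest accepted price. The conclusion does not depend on how retailers choose among cheapest-first free-entry networks.
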